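# Dynamic Submodular Maximization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of maximizing a monotone submodular function over the subsets of size at most $k$ of a ground set that undergoes insertions and deletions. The main theorem of Monemizadeh (NeurIPS 2020) states that a $(\frac12-\epsilon)$-approximation can be maintained in $O(k^2\epsilon^{-3}\log^5 n)$ amortized update time with probability at least $1-1/n^2$, where $n$ is the largest size of the ground set. We give a short, self-contained proof. The algorithm is threshold greedy with uniformly random choices, and it backtracks only when a chosen element is deleted. Its probabilistic analysis consists of one estimate about a single choice, followed by Markov's inequality. The proof gives the stronger bound $O(k^2\epsilon^{-1}\log n\log(n/\epsilon))$, and the algorithm needs no knowledge of $n$, the number of updates, or the range of the function.

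## 1 Introduction

Many selection tasks, such as summarization and coverage, ask for at most $k$ elements of a ground set $V$ that maximize a monotone submodular function $f$. When $V$ changes over time, we would like to keep a good solution without recomputing it after each change. Monemizadeh [Mon20] and Lattanzi, Mitrović, Norouzi-Fard, Tarnawski and Zadimoghaddam [LMN+20] gave the first dynamic algorithms for this problem. We prove the main theorem of [Mon20] in the following stronger form.

**Theorem 1** *Let $0<\epsilon<\frac12$. There is a randomized dynamic algorithm, given only $k$, $\epsilon$ and an oracle for $f$, with the following guarantees. Fix any sequence of $z$ updates starting from $V=\emptyset$, and let $n$ be the largest size that $V$ reaches.*

1. *After every update, the algorithm holds a set $G\subseteq V$ with $|G|\le k$ and $f(G)\ge(\frac12-\epsilon)\cdot OPT$.*
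2. *With probability at least $1-\frac1{n^2}$, its amortized update time is $O(k^2\epsilon^{-1}\log n\log(n/\epsilon))$, and in particular $O(k^2\epsilon^{-3}\log^5 n)$.*

The proof in [Mon20] samples a batch of elements at each level, bounds the number of levels by a Chernoff bound, and rebuilds at random upon insertions. It then passes from expectation to high probability using independent copies of the algorithm and a second Chernoff bound. Its stated update time also relies on an advance estimate of the largest singleton value.

The simplest earlier solution we know of is due to Banihashem, Biabani, Goudarzi, Hajiaghayi, Jabbarzade and Monemizadeh [BBG+24]. They choose one element per level, and we use the same levels. They resample upon insertions, and their analysis shows that construction, insertion and deletion each leave every chosen element conditionally uniform in its current level. Their bound of $O(k\epsilon^{-1}\log^2k)$ queries per update has a better dependence on $k$ than ours. It holds in expectation, so a further amplification argument is needed to reach the theorem of [Mon20].

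Our proof needs no resampling upon insertions, no invariant about the distribution of the data structure, and no amplification. It uses the uniformity of a choice only at the moment that the choice is made.

The ingredients have clear precedents. The update rule is the one that Chan, Guerqin and Sozio [CGS18] use for dynamic $k$-center clustering, where they also obtain a high probability amortized bound quadratic in $k$ by charging rebuilds to updates. Ordering the candidates by deletion time, and separating choices that are deleted from choices that the algorithm discards, goes back to the dynamic matching analysis of Baswana, Gupta and Sen [BGS18]. The threshold argument in Lemma 3 is that of [BMKK14], and sending each element to only a few thresholds is from [LMN+20]. Our contribution is to show that this update rule suffices for the full theorem, with the short analysis of Section 3.

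**Overview of Proof of Theorem 1.** For each threshold $\tau$ we keep a solution as a stack. We repeatedly push a uniformly random element among those with marginal gain at least $\tau$. When an element of the stack is deleted, we pop it and everything above it, and resume pushing.

Suppose an element is drawn from $r$ candidates, of which $d$ will be deleted before anything lower on the stack is. With probability $d/r$ it later causes a rebuild, whose cost is about $kr$. Its expected cost is therefore about $kd$. It also stays on the stack for at least $d/2$ updates in expectation, so it costs $O(k)$ per update of its life. The stack has height at most $k$, which gives $O(k^2)$ per update. The fate of an element is settled as soon as it is drawn, so an exponential form of this estimate can be multiplied over all draws. This gives the high probability bound directly.

### 1.1 Preliminaries

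The function $f$ is nonnegative and is defined on the finite subsets of a universe that contains $V$. Write $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$ for the marginal gain of $e$, which is zero if $e\in A$. That $f$ is monotone and submodular means that
$$\Delta_f(e|A)\ \ge\ \Delta_f(e|B)\ \ge\ 0\qquad\text{for all } e \text{ and all } A\subseteq B .$$
We let $OPT=\max\{f(S):S\subseteq V,\ |S|\le k\}$ for the current set $V$. As in [Mon20], we have $1\le k\le n$. We take $n\ge2$, since otherwise the probability bound is vacuous.

### 1.2 Basic primitives

A *threshold* is a number $\tau=(1+\epsilon)^\ell$ with $\ell\in\mathbb Z$. It is responsible for the elements
$$V_\tau=\{e\in V:\ \tau\le\Delta_f(e|\emptyset)\le 3k\tau\}.$$
An element belongs to at most $h=1+\lfloor\log_{1+\epsilon}(3k)\rfloor=O(\epsilon^{-1}\log(2k))$ of these sets.

The *stack* of $\tau$ consists of *pivots* $g_1,\dots,g_m$, where $0\le m\le k$, and *pools* $R_0,\dots,R_m$. Let $G_i=\{g_1,\dots,g_i\}$. The solution of the stack is $G_m$. Between updates, every stack satisfies two conditions.

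- **(A)** $R_i=\{e\in V_\tau:\Delta_f(e|G_i)\ge\tau\}$ for $0\le i\le m$, and $g_i\in R_{i-1}$ for $1\le i\le m$.
- **(B)** $m=k$ or $R_m=\emptyset$.

Initially $m=0$ and $R_0=\emptyset$. We need just one primitive.

---

**Fill**

1. **while** $m<k$ and $R_m\neq\emptyset$ **do**
2. &emsp; Draw $g_{m+1}$ uniformly at random from $R_m$.
3. &emsp; Let $R_{m+1}=\{e\in R_m:\Delta_f(e|G_{m+1})\ge\tau\}$, and increase $m$ by one.

---

We count work in *steps*. A step is an oracle query, an arithmetic operation, or an operation on a balanced search tree. Pools are stored as such trees, with subtree sizes to support uniform sampling. The cost of discarding a pool entry is charged to its creation.

**Lemma 2** *If (A) holds and $|R_m|=p$, then* Fill *takes $O(1+kp)$ steps and ends with (A) and (B) both true.*

**Proof :** By submodularity, an element of $V_\tau\setminus R_m$ has gain less than $\tau$ with respect to $G_{m+1}$. Hence each iteration preserves (A). The loop stops exactly when (B) holds. It runs at most $k$ times, each time on a pool of size at most $p$. $\square$

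**Dynamic model.** An update inserts an element that is not in $V$ or deletes one that is. A deleted element may be inserted again. Oracle queries, arithmetic (including logarithms and rounding) and the generation of a uniform random index take constant time. The amortized update time is the total time divided by $z$.

**Oblivious adversarial model.** As in [Mon20], the update sequence is fixed before the algorithm makes any random choice. The analysis may therefore refer to future updates, although the algorithm does not see them.

### 1.3 Related work

Polylogarithmic expected amortized query complexity is achievable by more involved algorithms; see [LMN+20] and [BBG+23], the latter of which also identifies gaps in the original analysis of the former. Chen and Peng [CP22] show that any constant ratio above $\frac12$ requires $n^{\Omega(1)}/k^3$ amortized queries. Matroid constraints are treated in [DFL+23, BBG+24], and with polylogarithmic expected update time in [BGH+26]. Wang and Cui [WC26] also rebuild a suffix of a randomized execution, in order to maintain slowly changing solutions. Their rebuilds are additionally triggered by growing or shrinking pools, and their query bounds hold in expectation. Our proof does not rely on any of these results.

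## 2 Dynamic algorithm with one stack per threshold

We first explain what the algorithm reports and then how it handles updates. All statements in this section hold for every outcome of the random choices.

### 2.1 Offline algorithm

For a fixed set $V$, a stack satisfying (A) and (B) is obtained by calling Fill with $m=0$ and $R_0=V_\tau$. We report the most valuable solution among all stacks.

Only the at most $nh$ stacks with $V_\tau\ne\emptyset$ are stored. The others have the solution $\emptyset$, which by monotonicity we need to report only when no stack is stored. The stored stacks are indexed by two search trees, one ordered by threshold and the other by the value of the solution. Thus every step takes $O(\log(nh))=O(\log(n/\epsilon))$ time.

**Lemma 3** *If all stacks satisfy (A) and (B), then the reported set is a subset of $V$ of size at most $k$ and value at least $(\frac12-\epsilon)\cdot OPT$.*

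**Proof :** Feasibility follows from (A). Assume $OPT>0$, and consider the stack whose threshold satisfies $\tau\le\frac{OPT}{2k}<(1+\epsilon)\tau$. If $m=k$, then (A) gives
$$f(G_m)\ge k\tau\ge\frac{OPT}{2(1+\epsilon)}\ge\Big(\frac12-\epsilon\Big)OPT .$$

Otherwise $R_m=\emptyset$, so $\Delta_f(e|G_m)<\tau$ for all $e\in V_\tau$. Every $e\in V$ has $\Delta_f(e|\emptyset)\le OPT\le3k\tau$, so the elements of $V\setminus V_\tau$ satisfy $\Delta_f(e|G_m)\le\Delta_f(e|\emptyset)<\tau$ as well. For an optimal set $\mathcal O$ we obtain
$$OPT\le f(G_m)+\sum_{e\in\mathcal O}\Delta_f(e|G_m)\le f(G_m)+k\tau\le f(G_m)+\frac{OPT}2 .\qquad\square$$

In the dynamic setting, an update of $e$ is *passed* to the at most $h$ stacks with $\tau\le\Delta_f(e|\emptyset)\le3k\tau$, in increasing order of $\tau$. Which stacks receive it does not depend on the random choices. Finding these stacks, refreshing the two indices and locating the best solution take $O(h)$ steps.

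### 2.2 Insertion

An insertion never removes a pivot.

---

**Insertion**$(e)$

1. For each $0\le i\le m$ with $\Delta_f(e|G_i)\ge\tau$, add $e$ to $R_i$.
2. Call Fill.

---

**Lemma 4** Insertion *preserves (A) and (B) and takes $O(k)$ steps.*

**Proof :** Line 1 restores (A). Since (B) held before, we now have $m=k$, in which case Fill does nothing, or $|R_m|\le1$, in which case we apply Lemma 2. $\square$

### 2.3 Deletion

A pivot is popped exactly when it, or a pivot below it, is deleted from $V$.

---

**Deletion**$(e)$

1. Remove $e$ from every pool that contains it.
2. If $e=g_i$ for some $i$, pop $g_i,\dots,g_m$, discard $R_i,\dots,R_m$, and set $m=i-1$.
3. Call Fill.

---

A *draw* is one execution of line 2 of Fill. We attach two numbers to each draw.

- Its *lifetime* $L$ is the number of later updates passed to its stack, up to and including the one that pops the drawn pivot. If the pivot is never popped, we count to the end of the sequence.
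- Its *penalty* $X$ is the size of the pool at the time of the draw if the pivot is popped by its own deletion. Otherwise $X=0$.

**Lemma 5** Deletion *preserves (A) and (B). It takes $O(k)$ steps, plus $O(k(X+L))$ steps if $e$ is a pivot whose draw has penalty $X$ and lifetime $L$.*

**Proof :** Lines 1 and 2 restore (A). If $e$ is not a pivot, then (B) still holds and Fill does nothing. If $e=g_i$, then Fill starts from the pool $R_{i-1}$. This pool had $X$ elements when $g_i$ was drawn, and it gained at most one element in each of the $L$ updates since then. Now apply Lemma 2. $\square$

Number the draws of all stacks together in the order in which they occur, and let $X_a$ and $L_a$ be the penalty and lifetime of draw $a$.

**Corollary 6** *We have $\sum_aL_a\le khz$, and the algorithm takes $O(k^2hz+k\sum_aX_a)$ steps in total.*

**Proof :** There are at most $hz$ calls to Insertion and Deletion. Each is counted only in the lifetimes of the at most $k$ pivots that are on its stack when it begins. This proves the first claim. The second follows by summing Lemmas 4 and 5, since the pivot of each draw is popped at most once. $\square$

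## 3 High probability guarantee for the update time

It remains to show that the penalties are paid for by the lifetimes.

**Lemma 7** *The values $X_a$ and $L_a$ are determined by the outcomes of draws $1,\dots,a$. Conditioned on any outcomes of draws $1,\dots,a-1$ for which draw $a$ takes place,*
$$\mathbf E\Big[\exp\Big(\frac{X_a-8L_a}{8n}\Big)\Big]\le1 .$$

**Proof :** The earlier outcomes determine when and in which stack draw $a$ takes place. They also determine the pivots $g_1,\dots,g_m$ and the pool $R_m$ of that stack. Let $r=|R_m|\le n$. The pool contains none of these pivots, as their gain with respect to $G_m$ is zero.

Let $T$ be the time of the next deletion of any of $g_1,\dots,g_m$. List the pool as $e_1,\dots,e_r$ in order of next deletion time. In both cases, a deletion that never happens has time $\infty$. Let $d$ be the number of pool elements whose next deletion is strictly before $T$. Since the update sequence is fixed, $T$, the list and $d$ are all determined before the draw.

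The draw picks $e_j$, where $j$ is uniform in $\{1,\dots,r\}$. Whatever the later draws do, there are two cases.

- If $j\le d$, the pivot is popped by its own deletion, so $X_a=r$. Its lifetime includes the deletions of $e_1,\dots,e_j$.
- If $j>d$, the pivot stays until time $T$, so $X_a=0$. Its lifetime includes the deletions of $e_1,\dots,e_d$.

In both cases $j$ determines when and why the pivot is popped, if it ever is. This proves the first claim. Moreover, $L_a\ge\min(j,d)\ge jd/r$. With $Y=jd/r$ we have
$$\mathbf E[X_a]=\frac dr\cdot r=d\qquad\text{and}\qquad\mathbf E[Y]=\frac dr\cdot\frac{r+1}2\ge\frac d2 .$$
Both $X_a$ and $Y$ lie in $[0,n]$. For $0\le x\le1$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$, so
$$\exp\Big(\frac{X_a-8L_a}{8n}\Big)\le\exp\Big(\frac{X_a}{8n}\Big)\exp\Big(-\frac Yn\Big)\le\Big(1+\frac{X_a}{4n}\Big)\Big(1-\frac Y{2n}\Big)\le1+\frac{X_a-2Y}{4n}.$$
The right-hand side has expectation at most $1$. $\square$

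**Proof of Theorem 1 :** Part 1 follows from Lemmas 3, 4 and 5.

For Part 2, note that there are at most $N=khz$ draws. If there are fewer, set $X_a=L_a=0$ for the remaining indices $a\le N$. Let
$$M_b=\exp\Big(\frac1{8n}\sum_{a\le b}(X_a-8L_a)\Big).$$
By Lemma 7, the first $b-1$ draws determine $M_{b-1}$, and conditioned on them the ratio $M_b/M_{b-1}$ has expectation at most $1$. Hence $\mathbf E[M_N]\le M_0=1$. By Markov's inequality, $M_N\le n^2$ with probability at least $1-1/n^2$. In that event,
$$\sum_aX_a\ \le\ 8\sum_aL_a+16\,n\ln n\ \le\ 8khz+16\,z\ln n .$$
Here we used Corollary 6 and the inequality $n\le z$, which holds because $V$ starts empty.

By Corollary 6, the algorithm then takes $O(k^2h+k\log n)=O(k^2\epsilon^{-1}\log n)$ amortized steps per update. Each step takes $O(\log(n/\epsilon))$ time, and the theorem follows. $\square$

## Broader Impact

This work is theoretical. Since the proof uses only conditional expectation and Markov's inequality, it may help to bring the result into a first course on randomized algorithms.
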